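# Ascents through almost all assignments can come from very small vertex covers

Claude

*Autonomous unpublished manuscript*

## Abstract

A strict local search climbs a fitness landscape along an ascent, so on $n$ Boolean variables it visits at most $2^n$ assignments. Cohen, Jeavons, Kaznatcheev, van Marle and Vazquez Alferez showed that valued constraint satisfaction problems (VCSPs) of treedepth three, or of logarithmic vertex cover number, can have exponential ascents. We ask how close to $2^n$ the *longest* ascent of such a starlike VCSP can come.

For fixed vertex cover number $k\ge1$, let $1-\lambda$ be the worst-case growth rate, meaning length about $2^{(1-\lambda)n}$. We prove that:

1. with binary constraints, $4^{-k}\le\lambda\le2\cdot2^{-k}$;
2. with constraints of any arity, $2^{-2^{k-1}}\le\lambda\le2\cdot2^{-2^{k-1}}$;
3. the least vertex cover number that allows an ascent of length $2^n/n^{O(1)}$ is $\Theta(\log n)$ with binary constraints, and $\log\log n+O(1)$ with any arity.

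In particular, a quadratic function can have an ascent of length $\Omega(2^n/n^5)$. For treedepth we prove that:

4. at treedepth three, binary constraints can give length $\Omega(2^{n/2})$, and constraints of any arity give at most $O(n^42^{0.998n})$;
5. at treedepth four, constraints of arity four can give an ascent through $2^{n-9\sqrt n}$ assignments.

So, with unrestricted arity, four is the least treedepth that allows ascents of length $2^{n-o(n)}$.

## 1 Introduction

Strict local search tries to maximise a *fitness function* $f:\{0,1\}^n\to\mathbb Z$ by flipping one variable at a time. A flip *raises* a variable from $0$ to $1$ or *lowers* it from $1$ to $0$, and its *gain* is the change in $f$. A *climb* is a sequence of assignments $x^0,\dots,x^T$ linked by flips of positive gain. An *ascent* is a climb that cannot be continued, so it ends at a local peak. Every climb extends to an ascent. The longest ascent gives the best running-time guarantee that holds for all pivot rules at once.

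No assignment is visited twice, so an ascent visits at most $2^n$ assignments. The cube of Klee and Minty [7] meets this bound. Most later work on structured landscapes asks whether ascents are polynomial or exponential. We ask how much structure is needed to improve on the bound $2^n$ by more than a little.

### 1.1 Starlike constraint graphs and their backgrounds

A Boolean VCSP-instance presents $f$ as a multilinear polynomial whose monomials are the *constraints*. The *arity* is the degree, and the instance is *binary* if the degree is at most two. The *constraint graph* joins two variables when they share a monomial. It has *treedepth* at most $d$ if its vertices can be arranged in a rooted forest with $d$ levels so that every edge joins an ancestor to a descendant.

Suppose that the graph has a vertex cover of size $k$. We call the cover the *centre* and the other $m=n-k$ variables the *leaves*. Then

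$$f(z,y)=g(z)+\sum_{i=1}^m h_i(z)\,y_i .$$

An assignment $z$ to the centre is a *background*, and $h_i(z)$ is the *weight* of leaf $i$ in that background. With binary constraints each $h_i$ is affine. With unrestricted arity it is an arbitrary integer function. A vertex cover of size $k$ gives treedepth at most $k+1$.

Logarithms are in base two, and $|y|$ is the number of ones in $y$.

### 1.2 Prior constructions for the longest ascent

Kaznatcheev, Cohen and Jeavons [6] proved that if a binary Boolean VCSP has a forest as its constraint graph, then every ascent has at most $\binom{n+1}2$ steps. Adapting work of Monien and Tscheuschner [8], they also built a chain of four-variable gadgets with an ascent of length $\Omega(2^{n/4})$. Increasing paths of pseudo-Boolean functions were studied earlier in [3, 4], and Papp [10] gave quadratic functions on which every strict local search is exponential in the worst case. We know of no earlier construction with binary constraints and an ascent of length $2^{n-o(n)}$.

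The closest work is by Cohen, Jeavons, Kaznatcheev, van Marle and Vazquez Alferez [1], who gave two starlike constructions:

- Their *windmill* consists of triangles sharing one variable. It is binary, has treedepth three, and has an ascent of length $\Theta(2^{n/4})$.
- Their Example 14 has about $\log n$ centre variables and an ascent of length $\Omega(2^n/n)$. Its constraints have arity about $\log n$. They expected that binary constraints would work with a centre of similar size.

They left the longest ascent for vertex cover number $k$ as an open entry in their Table 1. Kaznatcheev [5] has since bounded steepest and random ascents for this parameter. In particular, steepest ascents have at most $2^{2k}(n-k+1)$ steps.

We borrow three ideas from [1]. A heavy gadget can be tuned so that the lighter ones run as if it were absent. A counter bit can be raised cheaply in one background and acquire its full weight in another. Backgrounds can be addressed by a Gray code.

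### 1.3 Our contribution

A heavy block of counter bits is hard to rewrite, because the gain of moving to a background where it is cheap depends on its contents. Our constructions cancel this dependence with a copy of the block, stored temporarily *in the lighter bits of the same counter*. Almost every variable can then take part in the counting. This gives:

- **Theorem 4:** lower bounds for every vertex cover number, for binary constraints and for any arity;
- **Theorem 6:** a star of gadgets of treedepth four and arity four with an ascent through $2^{n-9\sqrt n}$ assignments.

We then prove upper bounds that apply to every ascent:

- **Theorem 9:** for vertex cover number $k$ and any arity;
- **Theorem 10:** for vertex cover number $k$ and binary constraints;
- **Theorem 11:** for treedepth three and any arity.

The *growth rate* of a class is $\limsup_n\frac1n\log T(n)$, where $T(n)$ is the length of its longest ascent on $n$ variables. Put $\varepsilon_k=2^{-2^{k-1}}$.

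| Constraint graph | Arity | Rate at least | Rate at most |
|---|---|---|---|
| vertex cover number $\le k$ | two | $1-2\cdot2^{-k}$ | $1-4^{-k}$ |
| vertex cover number $\le k$ | any | $1-2\varepsilon_k$ | $1-\varepsilon_k$ |
| windmill | two, or any | $1/4$ (from [1]) | $\frac12\log3$ |
| treedepth $\le3$ | two, or any | $1/2$ | $0.998$ |
| treedepth $\le4$ | four | $1$ | $1$ |

*Table 1: Growth rates of the longest ascent.*

## 2 Longest ascent: ladders and stars of gadgets

### 2.1 Ladders of backgrounds

Take centre variables $s,u_1,\dots,u_L$. For $0\le j\le L$ and $\sigma\in\{0,1\}$, write $(j,\sigma)$ for the background with $u_1\cdots u_L=1^j0^{L-j}$ and $s=\sigma$. These backgrounds form a *ladder*, and $(0,0)$ is *home*.

**Definition 1.** An *$L$-counter of size $T$* is a binary VCSP-instance with vertex cover $\{s,u_1,\dots,u_L\}$ such that:

(a) every leaf has positive weight at home and negative weight in some background $(j,1)$;

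(b) some climb starts at the all-zero assignment, uses only ladder backgrounds, ends with the background at home, and visits at least $T$ assignments.

For instance, $(1-2s)|x|$ is a $0$-counter of size $1$ on any number of leaves. We now show that one more centre variable can double the number of leaves, with all but four of the new leaves used for counting.

**Example 2 (Doubling a counter).** Let $f(z,x)$ be an $L$-counter with $m$ leaves, and let $0\le b\le m$. Add a centre variable $u=u_{L+1}$, counter leaves $y_0,\dots,y_{b-1}$, and control leaves $p_1,\dots,p_4$. Choose $b$ old leaves $x_0,\dots,x_{b-1}$ and put

$$X=\sum_{i<b}2^ix_i,\qquad Y=\sum_{i<b}2^iy_i,\qquad \delta=-1+p_1+p_2-2p_3+2p_4,$$

$$F(z,x,y)=(2b+1)f(z,x)+(1-2s)|y|.$$

Here $z$ consists of the old centre variables only. Choose an integer $A>\max F-\min F$ and let $P=3A(L+1)$. The new fitness function is

$$f'=F+A\,\delta\,|z|+P(1-2u)|p|+10P\big((1-u)Y+uX\big)+9Pu .$$

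It has degree at most two, and no monomial contains two leaves.

**Lemma 3.** *If $f$ is an $L$-counter of size $T$, then $f'$ is an $(L+1)$-counter of size $2^bT$.*

*Proof.* The formula gives four facts.

- If $\delta=1$, raising any old centre variable has positive gain. If $\delta=-1$, lowering one has positive gain.
- If $u=0$, the weight of every old leaf has the same sign as in $f$.
- The weight of a control leaf is within $2A(L+1)<P$ of $P(1-2u)$. So it is positive when $u=0$ and negative when $u=1$.
- The weight of $y_i$ is positive at home, and equals $1-2s$ when $u=1$.

These prove (a). For (b) we climb in rounds $t=0,\dots,2^b-1$. Round $t$ starts at home with $x=0$, $p=0$ and $Y=t$.

**Step 1: run the old counter.** Raise $p_1$, so that $\delta=0$. Follow the climb of $f$. Each flip gains at least $(2b+1)-2b>0$. If $t=2^b-1$, stop.

**Step 2: copy $Y$ into $X$.** Raise $p_2$, so that $\delta=1$, and walk along the ladder to $(L,0)$ and then $(L,1)$. Raise $p_3$, so that $\delta=-1$, and walk to $(0,1)$ and then home. By (a), every old leaf can be brought to $0$ on the way back. At home, raise old leaves to make $X=t$.

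**Step 3: enter the new rung.** Raise $p_4$, so that $\delta=1$, and walk to $(L,0)$. Raise $u$. The gain is $-8P+10P(X-Y)+9P=P$.

**Step 4: increment $Y$.** Raise the bit of $y$ that is $0$ in $t$ and $1$ in $t+1$. Raise $s$. Lower bits of $y$ to make $Y=t+1$, and lower all four control leaves. Now $\delta=-1$.

**Step 5: return.** Lower $u$. The gain is $10P(Y-X)-9P=P$. Walk to $(0,1)$ and then home, bringing every old leaf to $0$. This is the start of round $t+1$.

Each of the $2^b$ rounds visits at least $T$ new assignments. ∎

As a check, take $f=(1-2s)x_0$, $b=1$ and $A=9$. The climb flips

$$p_1,p_2,s,p_3,s,p_4,u,y_0,s,p_1,p_2,p_3,p_4,u,s,p_1,$$

and its fitness values are $0, 27, 54, 63, 72, 81, 108, 135, 136, 143, 161, 179, 224, 233, 260, 271, 298$.

**Theorem 4.** *For all $k,m\ge1$ there are VCSP-instances with a vertex cover of size $k$ and $m$ leaves that have:*

(i) *binary constraints, and an ascent through at least $2^{(1-2^{1-k})m-4k}$ assignments;*

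(ii) *arity at most $k+1$, and an ascent through at least $2^{(1-2\varepsilon_k)m-2^{k+1}}$ assignments.*

*Proof.* Put $L=k-1$ for (i) and $L=2^{k-1}-1$ for (ii). Let $m_0=\lceil m/2^L\rceil$ and

$$B=m-m_0-4L\ \ge\ (1-2^{-L})m-4L-1 .$$

It suffices to visit $2^B$ assignments, so assume $B\ge0$.

Start with the $0$-counter on $m_0$ leaves. Apply Lemma 3 for $j=0,\dots,L-1$ with $b_j=\min\{2^jm_0,\ B-\sum_{i<j}b_i\}$. This is allowed: if $b_j>0$, then all earlier $b_i$ equal $2^im_0$, so at least $2^jm_0$ leaves are present. Since $B\le(2^L-1)m_0$, the $b_j$ sum to $B$. The result is an $L$-counter of size $2^B$ with $m$ leaves, which proves (i).

For (ii), list $\{0,1\}^{k-1}$ as a Gray code $\mathrm{gc}(0),\dots,\mathrm{gc}(L)$. Give the assignment $(\mathrm{gc}(j),\sigma,x)$ the fitness that the counter has at $((j,\sigma),x)$. This function is affine in the leaves in every background. Adjacent ladder backgrounds remain adjacent, so the climb carries over. ∎

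With $k=2$, part (i) gives binary constraints, treedepth at most three, and an ascent through $2^{n/2-9}$ assignments.

### 2.2 A star of gadgets of treedepth four

In Example 2, every block needs its own rung in the common centre. If each block has a small private centre instead, the common centre can be a single variable.

**Example 5 (Star of counter blocks).** Take a root variable $c$ and gadgets $j=0,\dots,L$. Each gadget has $b\ge1$ counter leaves $y$ with binary value $Y$, four control leaves $p$, and two mode variables. The modes $00,01,11,10$ are called *idle*, *set*, *clear* and *copy*. Put

$$A_j=2^{(b+5)(j+1)},\qquad V=13A_jY+3A_j|p|,\qquad \delta=1-2p_1+p_2+p_3-2p_4,\qquad \omega=|y|+|p| .$$

The fitness is the sum over the gadgets of the following contributions.

| Mode of gadget $j$ | $c=0$ | $c=1$ |
|---|---|---|
| idle | $V+2$ | $V+2+A_j\delta$ |
| set | $V+3$ | $12A_j+\omega$ |
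| clear | $V$ | $12A_j+2b+9-\omega$ |
| copy | $V+1$ | $V+1+13A_{j+1}Y$ |

Each entry is affine in the leaves, so the arity is at most four. The levels "root, first mode variable, second mode variable, leaves" show that the treedepth is at most four.

**Theorem 6.** *Example 5 has $1+(L+1)(b+6)$ variables and an ascent through at least $2^{bL}$ assignments. Hence, for every $n$, some VCSP-instance on $n$ variables with treedepth and arity at most four has an ascent through at least $2^{n-9\sqrt n}$ assignments.*

*Proof.* The following moves have positive gain.

- At $c=0$, each of the mode changes clear → copy → idle → set gains $1$.
- At $c=1$, a gadget in mode set can raise any leaves, change to clear, and then lower any leaves. The mode change gains $2b+9-2\omega\ge1$. We call this *overwriting* the gadget. It can produce any assignment to the gadget's leaves.
- In mode idle, raising a control leaf gains at least $A_j$, for either value of $c$.

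The *pull* of a gadget is its entry at $c=1$ minus its entry at $c=0$. Raising $c$ gains the sum of the pulls, and lowering $c$ gains the negative of that sum. An idle gadget has pull $A_j\delta$. In modes set and clear, both entries of gadget $i$ lie in $[0,13\cdot2^bA_i]$. So when all gadgets below $j$ are in these modes, their total pull has absolute value at most $26\cdot2^bA_{j-1}<A_j$.

Suppose that $c=0$, all gadgets are idle, those above $j$ have $\delta=0$, and gadget $j$ has $p=0000$ or $p=1100$. Then gadget $j$ has $\delta=1$ and can perform a *rewrite*:

1. Move all lower gadgets to set, and raise $c$.
2. Overwrite all lower gadgets.
3. Raise the next control leaf of gadget $j$, so that $\delta=-1$, and lower $c$.

Each lower gadget can then move to copy, and on to idle if desired.

We define a climb $\mathrm{Count}(j)$ by induction. It starts with $c=0$, all gadgets idle, the leaves of gadget $j$ zero, and $\delta=0$ in all higher gadgets. It ends with $c=0$ and all gadgets idle, and it never changes a higher gadget. $\mathrm{Count}(0)$ makes no flips. For $j\ge1$ there are rounds $t=0,\dots,2^b-1$. Round $t$ starts with $Y=t$ and $p=0$ in gadget $j$.

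**Step 1.** Rewrite all lower leaves to zero, and make the lower gadgets idle. Raise $p_2$, so that $\delta=0$. Run $\mathrm{Count}(j-1)$. If $t=2^b-1$, stop.

**Step 2.** Raise $p_3$. Rewrite so that gadget $j-1$ has $Y=t$ and all other lower leaves are zero. Leave gadget $j-1$ in copy, and make the gadgets below it idle. The gadgets below $j$ now have total pull $13A_jt+E$, where $E=\sum_{i<j-1}A_i$.

**Step 3.** Move gadget $j$, which has $p=1111$, to set. Raise $c$. The gain is

$$(12A_j+|y|+4)-(13A_jt+12A_j+3)+(13A_jt+E)=|y|+1+E>0 .$$

**Step 4.** Overwrite gadget $j$ with $Y=t+1$ and $p=0$. Lower $c$. The gain is

$$13A_j(t+1)-(12A_j+2b+9-|y|)-(13A_jt+E)\ \ge\ A_j-(2b+9)-E .$$

This is positive, because $2b+9$ and $E$ are each at most $A_{j-1}$. Return gadgets $j$ and $j-1$ to idle.

By induction, $\mathrm{Count}(L)$ visits at least $2^{bL}$ assignments.

The last claim is trivial for $n\le81$. Otherwise let $w=\lfloor\sqrt{n-1}\rfloor$, take $b+6=L+1=w$, and pad with unused variables. Since $n-1\le w^2+2w$, we get $bL=w^2-7w+6\ge n-9\sqrt n$. ∎

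## 3 Longest ascent: limits for vertex covers and treedepth three

All three upper bounds compute the fitness difference between two times in two ways: from the two assignments, and as the sum of the gains in between. Comparing the two shows that some leaves are nearly determined by the other variables.

**Definition 7.** Leaf $i$ is *reversible* on a set $Z$ of backgrounds if $h_i$ takes both a positive and a negative value on $Z$. Its two *cheapest backgrounds* in $Z$ are then those where $h_i$ takes its least positive value and its greatest negative value. Ties are broken by a fixed order. Its *cost* on $Z$ is the sum of $|h_i|$ over these two backgrounds.

A leaf that is not reversible on $Z$ flips at most once while the background stays in $Z$.

**Lemma 8.** *Suppose a climb uses only backgrounds in $Z$ and changes $y_i$ by a net amount $d_i\neq0$. If $z$ is a cheapest background of $i$ in $Z$, then the first flip of $i$ gains at least $h_i(z)d_i$.*

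*Proof.* That flip gains $h_i(z')d_i>0$ for some $z'\in Z$. If $h_i(z)d_i>0$, then $h_i(z)$ and $h_i(z')$ have the same sign, so $|h_i(z')|\ge|h_i(z)|$. Otherwise there is nothing to prove. ∎

### 3.1 Vertex covers with constraints of any arity

**Theorem 9.** *In a VCSP-instance with a vertex cover of size $k\ge1$ and $m\ge1$ leaves, every ascent visits at most $2^{(1-\varepsilon_k)m+O(2^k(k+\log n))}$ assignments.*

*Proof.* Let $N=2^k$, and let the ascent be $(z^t,y^t)$ for $0\le t\le T$.

**Types.** Fix a time $\tau$. List the backgrounds that occur from $\tau$ onwards as $z_1,\dots,z_q$, in order of their first occurrences $\tau=\tau_1<\dots<\tau_q$. Put $\tau_{q+1}=T+1$ and $Z_j=\{z_1,\dots,z_j\}$. *Phase $j$* runs from time $\tau_j$ to time $\tau_{j+1}-1$, and uses only backgrounds in $Z_j$.

Let $\Delta_j$ be the total gain of the leaf flips in phase $j$, omitting each leaf's first flip in that phase. Let $R_j$ be the set of leaves that are reversible on $Z_j$ with cost at most $\Delta_j/m$.

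The *type* of $\tau$ is $(z_1,\dots,z_q;R_1,\dots,R_q)$. Given $Z_j$, the set $R_j$ is an initial segment in order of cost. So there are at most $N(N(m+1))^N$ types. Fix a type, and let $M\ge1$ be the number of times that have it.

The *rank* of a leaf is the least $j$ for which it lies in $R_j$, if there is one. Its two *ends* are then its cheapest backgrounds in $Z_j$. Let $a_j$ be the number of leaves of rank at most $j$, so that $a_0=a_1=0$. Let $B_l$ be the set of leaves that have $z_l$ as an end. These data depend only on the type.

**Phases are short.** If a leaf flips more than $2m$ times in phase $j$, then $\Delta_j$ is at least $m$ times its cost, so it lies in $R_j$. Hence the leaves outside $R_j$ flip at most $2m^2$ times in total during the phase. Between these flips, at most $N2^{a_j}$ assignments are available. With $C=N^2(2m^2+1)$, summing over phases gives

$$\tau_{j+1}-\tau\le C\,2^{a_j}.\tag{1}$$

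**The leaves in $B_l$ are nearly determined.** Let $\tau,\tau'$ have our type, with $t=\tau_l<t'=\tau'_l$. Suppose that $d=y^{t'}-y^t$ vanishes outside $B_l$. We claim that $t'-t\le m$.

For each $i$ with $d_i\ne0$, let $\gamma_i$ be the gain of its first flip after $t$. Let $\Gamma$ be the total gain of all other steps between $t$ and $t'$. Both times have background $z_l$, so

$$\Gamma=\sum_{i:\,d_i\ne0}\big(h_i(z_l)d_i-\gamma_i\big).\tag{2}$$

Let $t'$ lie in phase $j$ of $\tau$. Consider a leaf in this sum, of rank $e$. We have $e\ge l$, since $z_l\in Z_e$.

- If $e\ge j$, its term is at most $0$, by Lemma 8 applied to $Z_e$.
- If $e<j$, then phase $e$ lies between $t$ and $t'$, and the flips counted in $\Delta_e$ are also counted in $\Gamma$. Its term is less than its cost on $Z_e$, which is at most $\Delta_e/m\le\Gamma/m$.

If $\Gamma>0$, every term is therefore less than $\Gamma/m$, contradicting (2). So $\Gamma=0$. There are no other steps, and the claim follows.

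Thus $\tau_l$ takes at most $(m+1)2^{m-|B_l|}$ values as $\tau$ ranges over the type. By (1), each value comes from at most $C2^{a_{l-1}}$ times $\tau$. Taking $j=q$ in (1) also gives $M\le C2^{a_q}$. Define $r$ by $M=(m+1)C\,2^{m-r}$. Then

$$|B_l|\le r+a_{l-1}\quad(1\le l\le q),\qquad m\le r+a_q .\tag{3}$$

The case $l=1$ shows that $r\ge0$.

**Counting ends.** A leaf of rank at most $j$ has both ends in $Z_j$. A leaf of rank $j+1$ has at least one end there. Write $s_j=a_1+\dots+a_j$. By (3),

$$a_j+a_{j+1}\le jr+s_{j-1}\quad(1\le j<q),\qquad 2a_q\le qr+s_{q-1}.$$

Put $\Pi_j=s_j+(j+3)r$. The first inequality says that $\Pi_{j+1}\le2\Pi_{j-1}$. Since $\Pi_0=3r$ and $\Pi_1=4r$, we get $\Pi_j\le4r\,2^{\lfloor j/2\rfloor}$. As $q\le N$ and $N$ is even, the second inequality gives

$$2m\le2r+2a_q\le\Pi_{q-1}\le2r\,2^{N/2}.$$

So $r\ge\varepsilon_km$. Summing over the types proves the theorem. ∎

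### 3.2 Vertex covers with binary constraints

With binary constraints, $h_i(z)=w_i+\sum_uw_{ui}z_u$. All flips of a centre variable $u$ then involve the same linear form $\sum_iw_{ui}y_i$. This lets us use one stage per centre variable rather than one per background.

We use the chain rule and subadditivity of Shannon entropy $H$ [2]. Inequality (5) below is in the spirit of the trade-off between concentration and the number of subset sums in [9], but does not rely on it.

**Theorem 10.** *In a binary VCSP-instance with a vertex cover of size $k\ge1$ and $m\ge1$ leaves, every ascent visits at most $2^{(1-4^{-k})m+O(k^2+k\log n)}$ assignments.*

*Proof.* We prove this for every climb $(z^t,y^t)_{0\le t\le T}$. Requiring each step to gain at least $1$ is a feasible linear system in at most $n^2$ constraint weights, with coefficients in $\{0,\pm1\}$. By Cramer's rule and clearing denominators, it has an integer solution with entries of absolute value at most $(n^2)!$. We use these weights. The numbers $\lfloor\log(\text{gain})\rfloor$ then take $O(n^3)$ values.

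At most $m$ leaf flips occur in a row. So it suffices to count the times $\tau$ at which the next step flips a centre variable.

**Types.** For such a $\tau$, let $u_1,\dots,u_q$ be the centre variables that flip from $\tau$ onwards, in order of first flip. Let these first flips start at times $\tau=\alpha_1<\dots<\alpha_q$ and have gains $\gamma_1,\dots,\gamma_q$. Put $e_l=\lfloor\log\gamma_l\rfloor$ and $\alpha_{q+1}=T$.

For $0\le j\le q$, *window $j$* runs from $\tau$ to $\alpha_{j+1}$. Its backgrounds lie in the subcube $Z_j$ of backgrounds that agree with $z^\tau$ outside $u_1,\dots,u_j$.

For each leaf $i$, let $\mu_{ij}$ be the least nonzero value of $|h_i|$ on $Z_j$, or $0$ if there is none. By a fixed rule, choose $z_{ij}\in Z_j$ with $|h_i(z_{ij})|=\mu_{ij}$. Every flip of $i$ in window $j$ gains at least $\mu_{ij}$.

Let $\theta_j$ be the largest $\mu_{ij}$ among the leaves that flip in window $j$, and let $D_j=\{i:\mu_{ij}\le\theta_j\}$. If no leaf flips, put $\theta_j=0$ and $D_j=\emptyset$. Write $d_j=|D_j|$, so that $d_0=0$. Every leaf that flips in window $j$ lies in $D_j$. Hence

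$$\text{window } j\text{ contains at most }2^{k+d_j}\text{ times.}\tag{4}$$

The *type* of $\tau$ is $(u_l,z^{\alpha_l},e_l,\theta_l)_{l\le q}$. There are $2^{O(k^2+k\log n)}$ types. Fix a type held by $2^{m-r}$ times, choose $\tau$ uniformly among them, and let $y=y^\tau$. The background $z^\tau$ is fixed, so $H(\tau)=H(y)=m-r$ and $r\ge0$.

**Partial sums have low entropy.** For a fixed set $S$ of leaves, let $Q=Q_l(S)=\lfloor2^{-e_l}\sum_{i\in S}w_{u_li}\,y_i\rfloor$. We claim that

$$H(Q)\le r+2d_{l-1}+1.\tag{5}$$

The type fixes the background of the flip at $\alpha_l$ and confines its gain to $[2^{e_l},2^{e_l+1})$. So $\sum_iw_{u_li}\,y^{\alpha_l}_i$ lies in a fixed interval of length $2^{e_l}$.

Let $\xi$ record the leaves of $D_{l-1}$ at times $\tau$ and $\alpha_l$. All other leaves agree at these two times. Therefore $\xi$, together with the part $y_{\bar S}$ of $y$ outside $S$, leaves at most two possibilities for $Q$. Since $Q$ is a function of $y_S$,

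$$m-r\le H(y_{\bar S},\xi,Q)+H(y_S\mid Q)\le(m-|S|+2d_{l-1}+1)+(|S|-H(Q)).$$

This is (5).

**A short code for the time.** Fix $j\ge1$ with $D_j\ne\emptyset$. For $l\le j$, let $S_l$ be the set of leaves $i$ for which $z_{ij}$ differs from $z^\tau$ at $u_l$. Put $\Lambda(y)=\sum_ih_i(z_{ij})y_i$. Since each $h_i$ is affine,

$$f(z^\tau,y)=g(z^\tau)+\Lambda(y)+\sum_{l\le j}(2z^\tau_{u_l}-1)\sum_{i\in S_l}w_{u_li}\,y_i .\tag{6}$$

The *code* of $\tau$ consists of:

- the numbers $Q_l(S_l)$ for $l\le j$;
- the values of the leaves outside $D_j$;
- the number $\lfloor\theta_j^{-1}\sum_{i\in D_j}h_i(z_{ij})y_i\rfloor$, which has at most $m+1$ possible values.

Suppose that $\tau'>\alpha_j$ has the same type and code as $\tau$. Put $\Delta=\Lambda(y^{\tau'})-\Lambda(y^\tau)$. Equality of codes gives $\Delta<\theta_j$.

By (6), the fitness increase from $\tau$ to $\tau'$ is less than $\Delta+\sum_{l\le j}2^{e_l}$. The centre flips at $\alpha_1,\dots,\alpha_j$ already gain at least $\sum_{l\le j}2^{e_l}$. So the leaf flips between $\tau$ and $\tau'$ gain less than $\Delta$ in total. This is impossible:

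- If $\tau'\le\alpha_{j+1}$, each changed leaf has gained at least $\mu_{ij}$, and these numbers sum to at least $\Delta$.
- If $\tau'>\alpha_{j+1}$, some leaf flip has gained at least $\theta_j>\Delta$.

Hence all times with a given code lie in window $j-1$ of the earliest one. By (4) and (5),

$$m-r\le\sum_{l=0}^{j-1}(r+2d_l+1)+(m-d_j)+\log(m+1)+(k+d_{j-1}).$$

Put $\rho=r+k+\log(m+1)$. Rearranging gives

$$\rho+d_j\le(\rho+d_{j-1})+2\sum_{l=0}^{j-1}(\rho+d_l),$$

which also holds when $D_j=\emptyset$. Since $\frac14+\frac23<1$, induction gives $\rho+d_j\le4^j\rho$.

Finally, all times of our type lie in window $q$ of the earliest one, so $m-r\le k+d_q$ by (4). Thus $m\le\rho+d_q\le4^k\rho$, and $r\ge4^{-k}m-k-\log(m+1)$. Summing over the types proves the theorem. ∎

### 3.3 Treedepth three

**Theorem 11.** *In a VCSP-instance on $n$ variables with treedepth at most three and any arity, every ascent has length $O(n^42^{0.998n})$. On a windmill, every ascent has length $O(n^43^{n/2})$.*

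*Proof.* Connected components move independently, so assume there is only one. It has a root $c$, and the remaining variables form disjoint stars. A leaf in a star with centre $v$ has four backgrounds $(\sigma,\beta)$, the values of $(c,v)$. Lemma 8 applies to these backgrounds.

**Preparation.** Cut the ascent at the flips of leaves that are not reversible, and freeze those leaves in each piece. If a star has no leaves left, regard its centre as a leaf with the two backgrounds $\sigma=0,1$. Cut and freeze again for those centres that are not reversible. This gives at most $(n+1)^2$ climbs, in each of which all remaining leaves are reversible. Fix one such climb.

While $c$ is constant the instance is a binary forest, so at most $\binom{n+1}2$ steps occur [6]. It therefore suffices to bound the number of *rising times*, at which the next step raises $c$, by $2^{0.998n}$, or by $3^{n/2}$ for a windmill.

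**Reduction to one star.** Up to a term in $c$ alone, $f=\sum_jf_j(c,x_j)$, where $x_j$ is the assignment to star $j$. For rising times $\tau<\tau'$, say that star $j$ has a *$\sigma$-surplus* if $f_j(\sigma,x_j^{\tau'})-f_j(\sigma,x_j^\tau)$ exceeds the total gain of that star's flips between $\tau$ and $\tau'$.

For each $\sigma$, some star has a $\sigma$-surplus. Indeed, $c=\sigma$ at times $\tau+\sigma$ and $\tau'+\sigma$, and the fitness increase between these times includes a positive gain from flips of $c$.

A *scheme* for a star divides the rising times into types. For each type $\kappa$ and each $\sigma$, it colours the times of that type with $N_\sigma(\kappa)$ colours, so that the star has no $\sigma$-surplus between times of equal colour. The *price* of the scheme is $\sum_\kappa\sqrt{N_0(\kappa)N_1(\kappa)}$.

Choose a scheme for every star, and fix a type $\kappa_j$ for each. For either $\sigma$, different rising times with these types have different colour vectors. Their number is thus at most

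$$\min_\sigma\prod_jN_\sigma(\kappa_j)\le\prod_j\sqrt{N_0(\kappa_j)N_1(\kappa_j)} .$$

Summing over types, the number of rising times is at most the product of the prices.

It remains to give a star with $s$ leaves a scheme of price at most $2^{0.998(s+1)}$. If $s=0$, both backgrounds of its only variable are cheapest. By Lemma 8 there is never a surplus, so price $1$ is possible. Assume now that $s\ge1$.

**A scheme for small stars.** Let $B(\sigma,\beta)$ be the set of leaves that have $(\sigma,\beta)$ as a cheapest background among all four. The type is the value $\beta$ of $v$. For each $\sigma$, the colour is the assignment to the leaves outside $B(\sigma,\beta)$. Lemma 8 excludes a surplus between equal colours.

The sizes of the four sets $B(\sigma,\beta)$ sum to $2s$. So for some $0\le a\le s$ the price is $2^a+2^{s-a}\le2^s+1$. This is at most $2^{0.998(s+1)}$ for $1\le s\le498$. For $s=1$ it is at most $3$, which proves the claim about windmills.

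**A scheme for large stars.** For a rising time $\tau$, let $\alpha$ be the time just after the most recent flip of $v$. If there is none, put $\alpha=0$ and call the type *initial*. Otherwise the type is $(\beta,\sigma_0,\theta)$, where:

- $\beta$ is the current value of $v$;
- $\sigma_0$ is the value of $c$ at that flip of $v$;
- $\theta$ is the largest gain of a leaf flip in this star between $\alpha$ and $\tau$, or $0$ if there is none.

There are at most $4(2s+1)+1=8s+5$ types. Colouring by all the leaves always gives $N_\sigma\le2^s$. We show that each type has $N_\sigma\le(s+1)^22^{8s/9}$ for at least one $\sigma$.

Let $\nu\in\{0,\dots,s\}$ count the flips between $\alpha$ and $\tau$ of leaves that are not reversible on $\{(0,\beta),(1,\beta)\}$. Lemma 8, applied to this pair of backgrounds, shows that

$$\text{there is no surplus between two times with equal }\alpha\text{ and equal }\nu.\tag{7}$$

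So colouring by $\nu$ handles the initial type.

For any other type, put $S(\sigma)=\{i:|h_i(\sigma,\beta)|\le\theta\}$ if $\theta>0$, and $S(\sigma)=\emptyset$ otherwise. There are three cases.

*Case 1: $|B(\sigma,\beta)|\ge s/9$ for some $\sigma$.* Use the colouring from the scheme for small stars.

*Case 2: $|S(\sigma)|\ge s/9$ for some $\sigma$.* Colour by the leaves outside $S(\sigma)$, by $\nu$, and by $\lfloor\theta^{-1}\sum_{i\in S(\sigma)}h_i(\sigma,\beta)y_i\rfloor$. This uses at most $(s+1)^22^{8s/9}$ colours.

Let $\tau<\tau'$ have equal colour. If $\alpha=\alpha'$, apply (7). Otherwise $\alpha'>\tau$, so the star gains at least $\theta$ between $\tau$ and $\tau'$. Meanwhile $f_j(\sigma,\cdot)$ increases by less than $\theta$, so there is no surplus.

*Case 3: all four sets have size less than $s/9$.* Let $D=B(0,\beta)\cup B(1,\beta)\cup S(0)\cup S(1)$. Take $\sigma=\sigma_0$, and colour by the values of $D$ at both $\alpha$ and $\tau$. This uses at most $4^{|D|}\le2^{8s/9}$ colours. A leaf outside $D$ does not flip between $\alpha$ and $\tau$, and its cheapest backgrounds are $(0,1-\beta)$ and $(1,1-\beta)$.

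Let $\tau<\tau'$ have equal colour. Then $d=y^{\tau'}-y^\tau=y^{\alpha'}-y^\alpha$, and $d$ vanishes on $D$. If $\alpha=\alpha'$, then $d=0$ and there is no surplus. Otherwise let $\gamma,\gamma'$ be the gains of the flips of $v$ that end at $\alpha,\alpha'$. Both flips move $v$ to $\beta$ while $c=\sigma$, so

$$\sum_ih_i(\sigma,\beta)d_i=\sum_ih_i(\sigma,1-\beta)d_i+\gamma'-\gamma .$$

The left side is the increase in $f_j(\sigma,\cdot)$. By Lemma 8, the sum on the right is at most the gain of the star's leaf flips between $\tau$ and $\tau'$. The flip with gain $\gamma'$ also occurs between these times, and $\gamma>0$. So there is no surplus.

This scheme has price at most $(8s+5)(s+1)2^{17s/18}$, which is below $2^{0.998(s+1)}$ for all $s\ge499$. ∎

## 4 Consequences for the structural parameters of local search

Call a family of instances *exhaustive* if its instances on $n$ variables have ascents of length $2^n/n^{O(1)}$. On such a family, a poor pivot rule is within a polynomial factor of trying every assignment.

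**Corollary 12.**

(i) *There is a family of binary VCSP-instances with vertex cover number at most $\lceil\log n\rceil+1$ and ascents of length $\Omega(2^n/n^5)$. Every exhaustive binary family has vertex cover number at least $\frac12\log n-O(\log\log n)$.*

(ii) *With unrestricted arity, there is an exhaustive family with vertex cover number at most $\log\log n+3$. Every exhaustive family has vertex cover number greater than $\log\log n$ for all large $n$.*

*Proof.* For (i), take $k=\lceil\log n\rceil+1$ in Theorem 4(i). The ascent visits at least $2^{n-5k-1}$ assignments. Conversely, if an exhaustive family has $k\le\log n$, then Theorem 10 gives $4^{-k}(n-k)=O(\log^2n)$.

For (ii), take the least $k$ with $2^{k-1}\ge\lceil\log n\rceil+1$ in Theorem 4(ii). Then $2\varepsilon_km\le1$ and $2^{k+1}=O(\log n)$. Conversely, if $k\le\log\log n$, then $\varepsilon_k\ge n^{-1/2}$, and Theorem 9 bounds every ascent by $2^{n-\Omega(\sqrt n)}$. ∎

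Part (i) confirms the expectation in [1]. Binary constraints match the length of their Example 14 up to a polynomial factor, with only a constant number of extra centre variables. Parts (i) and (ii) also show that such a replacement is impossible in general. For some instances, any binary instance on as many variables with a comparably long ascent needs an exponentially larger centre.

The gap between pivot rules is nearly as large as it can be. For the family in (ii), the bound of [5] limits every steepest ascent to $O(n\log^2n)$ steps, while another ascent takes $2^n/n^{O(1)}$ steps. For the binary family in (i), the figures are $O(n^3)$ and $\Omega(2^n/n^5)$.

Finally, Example 5 shows how much one additional variable can do. With $c$ fixed, its gadgets are independent and every ascent has at most $(L+1)2^{b+6}$ steps. This is linear in $n$ for fixed $b$. With $c$ free, the growth rate is at least $b/(b+6)$. So for every $\eta>0$, constraints of arity four can use one variable to join two landscapes with only linear ascents into a landscape with an ascent of length $\Omega(2^{(1-\eta)n})$. By Theorem 11, no construction of treedepth three can do this for $\eta<0.002$.

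## 5 Conclusion

Starlike constraint graphs allow ascents that are much longer than was known, and their size is governed closely by the structural parameter. For vertex cover number $k$, the growth rate falls short of $1$ by $2^{-\Theta(k)}$ with binary constraints. With unrestricted arity it falls short by $2^{-2^{k-1}}$, up to a factor of two. For treedepth with unrestricted arity, the shortfall is positive at three and zero at four.

These results concern only the longest ascent, and they leave several questions open. We have not determined the exact growth rates for windmills or for treedepth three. Example 5 uses arity four, and we do not know whether binary constraints reach rate $1$ at any constant treedepth. We also do not know whether the factor $n^5$ in Corollary 12(i) can be removed for quadratic functions.
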